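# A Short Proof of Linear Convergence for Sparse Multi-Source Tweedie Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fontaine, Yang, Qian, Gu and Fan fit sparse Tweedie models to several sources of insurance data by a cyclic groupwise proximal gradient algorithm with backtracking. Their main theorem says that the objective gap contracts linearly, and their proof imports an error bound for the sparse group lasso. We give a short proof that needs no error bound, no Hoffman-type lemma and no description of the solution set. It bounds the objective gap directly by the squared length of a subgradient, using one subsequence and one orthogonal projection. The $L_2$ and $L_\infty$ group penalties are treated together, the design is arbitrary, and the contraction holds from the first cycle.

**Keywords:** Tweedie model, Sparse group lasso, Block proximal gradient method, Linear convergence, Polyak–Łojasiewicz inequality

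## 1. INTRODUCTION

Aggregate insurance losses have a point mass at zero and a skewed positive part, and Tweedie's compound Poisson model describes both at once. For losses recorded in several related sources, Fontaine et al. (2018) combine this model with a penalty that selects covariates both across and within sources. They compute the estimator by an algorithm called MStweedie-GPG, and their Theorem 1 states that it converges linearly. The difficulty is that the objective need not be strongly convex. Covariates may outnumber observations, and the minimizer need not be unique.

The usual remedy is an error bound, which controls the distance to the solution set by an optimality residual. Such bounds are due to Luo and Tseng (1992) for polyhedral problems, Tseng (2010) for the group lasso, and Zhang et al. (2013) for the sparse group lasso. Fontaine et al. (2018) cite the last of these. They connect it to their algorithm through a descent estimate, a cost-to-go estimate, and a comparison of proximal residuals taken from Kadkhodaie et al. (2014).

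Later work has made error bounds more transparent. Zhou and So (2017) derive them from regularity properties of set-valued maps, and Drusvyatskiy and Lewis (2018) derive them from quadratic growth. For the sparse group lasso, see Yuan et al. (2020) and Li and Li (2026). Bolte et al. (2017) and Li and Pong (2018) convert error bounds into gradient inequalities, from which linear rates follow quickly. The shortest earlier route to the theorem that we know combines these ideas. It still has to identify the solution set and estimate the distance to it.

In this paper, we prove the gradient inequality directly. Given a sequence that violates it, we collect the linear functionals that converge at least as fast as the square root of the objective gap. They form a subspace, and projection onto this subspace gives a contradiction. The only outside facts used are textbook properties of convex functions.

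Section 2 describes the objective. Section 3 states the theorem and the key lemma, and compares the argument with earlier ones. Section 4 gives closing remarks. The appendices contain the proofs.

## 2. METHODOLOGY

### 2.1. The Penalized Multi-Source Tweedie Objective

There are $K$ sources. Observation $i\in\{1,\dots,n_k\}$ of source $k$ has response $y_i^{(k)}\ge0$, exposure $w_i^{(k)}>0$ and covariates $x_{i1}^{(k)},\dots,x_{ip}^{(k)}$. The parameter $\mathbf b=(\mathbf b_0,\dots,\mathbf b_p)$ consists of groups $\mathbf b_j\in\mathbb R^K$, with the intercepts in $\mathbf b_0$. The predictors

$$\eta_i^{(k)}=b_0^{(k)}+\sum_{j=1}^p x_{ij}^{(k)}b_j^{(k)}$$

define a linear map $\boldsymbol\eta=\mathbf A\mathbf b$. For $1<\rho<2$, the loss is $\ell(\mathbf b)=g(\mathbf A\mathbf b)$, where

$$g(\boldsymbol\eta)=\sum_{k=1}^K\sum_{i=1}^{n_k}w_i^{(k)}\left\{\frac{y_i^{(k)}e^{(1-\rho)\eta_i^{(k)}}}{\rho-1}+\frac{e^{(2-\rho)\eta_i^{(k)}}}{2-\rho}\right\}.$$

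Fix $\lambda>0$, $\alpha\in[0,1]$, $q\in\{2,\infty\}$ and penalty weights $v_j>0$. (Appendix C allows zero weights.) Set $h_0=0$ and

$$h_j(\mathbf x)=\lambda v_j\big[(1-\alpha)\|\mathbf x\|_q+\alpha\|\mathbf x\|_1\big],\qquad 1\le j\le p.$$

The problem is

$$f^*=\min_{\mathbf b}f(\mathbf b),\qquad f(\mathbf b)=\ell(\mathbf b)+\sum_{j=0}^p h_j(\mathbf b_j).\tag{1}$$

As in the original formulation, $f^*$ is a minimum, so it is assumed to be attained. A norm without a subscript is Euclidean.

### 2.2. Three Elementary Properties

**(P1) The loss.** The Hessian of $g$ is diagonal, with continuous entries

$$w_i^{(k)}\big\{(\rho-1)y_i^{(k)}e^{(1-\rho)\eta_i^{(k)}}+(2-\rho)e^{(2-\rho)\eta_i^{(k)}}\big\}>0.$$

Hence, on every compact convex set, $g$ is strongly convex and $\nabla g$ is Lipschitz.

**(P2) The penalty.** We can write $h_j=\psi_j+\omega_j\|\cdot\|$, where $\omega_j\ge0$ and $\psi_j$ is a maximum of finitely many linear forms. Take $\omega_j=\lambda v_j(1-\alpha)$ if $q=2$ and $j\ge1$, and $\omega_j=0$ otherwise. The subdifferential $\partial\psi_j(\mathbf x)$ is the convex hull of the forms that attain the maximum at $\mathbf x$ (Rockafellar, 1970, Corollary 23.5.3). It is therefore one of finitely many compact sets, and

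$$\langle\boldsymbol\pi,\mathbf x\rangle=\psi_j(\mathbf x)\qquad\text{for all }\boldsymbol\pi\in\partial\psi_j(\mathbf x).\tag{2}$$

We also use the rule that subdifferentials of finite convex functions add (Rockafellar, 1970, Theorem 23.8).

**(P3) The sublevel set.** For any starting point $\mathbf b^0$, the convex set $\mathcal L_0=\{\mathbf b:f(\mathbf b)\le f(\mathbf b^0)\}$ is compact. Since $\ell\ge0$, the penalty bounds $\mathbf b_1,\dots,\mathbf b_p$ on $\mathcal L_0$. Each source $k$ has a positive response $y_i^{(k)}$, for otherwise $f$ would be strictly increasing in $b_0^{(k)}$ and would have no minimum. The corresponding term of $g$ tends to infinity with $|\eta_i^{(k)}|$. It thus bounds $\eta_i^{(k)}$, and hence $b_0^{(k)}$.

## 3. ALGORITHM

### 3.1. MStweedie-GPG and Its Rate of Convergence

Given a point $\mathbf b$, a group $j$ and a step size $t>0$, let the trial point $\mathbf b^+$ agree with $\mathbf b$ outside group $j$, and let

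$$\mathbf b_j^+=\arg\min_{\mathbf x}\Big\{\langle\nabla_j\ell(\mathbf b),\mathbf x-\mathbf b_j\rangle+\frac1{2t}\|\mathbf x-\mathbf b_j\|^2+h_j(\mathbf x)\Big\}.\tag{3}$$

The trial point is accepted if

$$\ell(\mathbf b^+)\le\ell(\mathbf b)+\langle\nabla\ell(\mathbf b),\mathbf b^+-\mathbf b\rangle+\frac1{2t}\|\mathbf b^+-\mathbf b\|^2.\tag{4}$$

These are equations (12) and (13) of Fontaine et al. (2018).

---

**Algorithm 1** MStweedie-GPG (Fontaine et al., 2018).

1. Choose $\mathbf b^0$, $t_{\max}>0$ and $\delta\in(0,1)$. Set $\mathbf b=\mathbf b^0$.
2. For $r=0,1,2,\dots$:

   (a) For $j=0,\dots,p$ in turn, try $t=t_{\max},\delta t_{\max},\delta^2t_{\max},\dots$ in (3) until (4) holds, and then replace $\mathbf b$ by $\mathbf b^+$.

   (b) Record $\mathbf b^{r+1}=\mathbf b$.

---

The following result contains Theorem 1 of Fontaine et al. (2018), which asserts the contraction for large $r$. It is proved in Appendix B.

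**Theorem 1.** *For any starting point, every line search in Algorithm 1 terminates, and there is a constant $c\in(0,1)$ such that*

$$f(\mathbf b^{r+1})-f^*\le c\,\big(f(\mathbf b^r)-f^*\big)\qquad\text{for all }r\ge0.$$

*Moreover, $\mathbf b^r$ converges to a minimizer of $f$ at the rate $O(c^{r/2})$.*

**Remark.** By the argument in (P3), the minimum in (1) is attained exactly when every source has a positive response. One cannot drop this condition by reading $f^*$ as an infimum. For example, take one source whose responses and covariates all vanish, and start at $\mathbf 0$. The infimum is $0$, and a cycle lowers the intercept by at most $t_{\max}(2-\rho)f(\mathbf b^r)$. Thus $f(\mathbf b^{r+1})\ge f(\mathbf b^r)\exp\{-t_{\max}(2-\rho)^2f(\mathbf b^r)\}$, which excludes geometric decay.

### 3.2. A Gradient Inequality

The main step is an inequality of Polyak–Łojasiewicz type, which does not involve the algorithm. It is proved in Appendix A.

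**Lemma 1.** *There is a constant $\kappa>0$ such that*

$$f(\mathbf b)-f^*\le\kappa\|\mathbf s\|^2\qquad\text{for all }\mathbf b\in\mathcal L_0\text{ and }\mathbf s\in\partial f(\mathbf b).$$

Theorem 1 follows because each cycle decreases $f$ by at least a fixed multiple of $\|\mathbf s\|^2$, for some subgradient $\mathbf s$ at the new iterate.

### 3.3. Relation to Earlier Proofs

The statement of Lemma 1 also follows from the work cited in Section 1. Along the lines of Zhou and So (2017), Drusvyatskiy and Lewis (2018) and Bolte et al. (2017), one would take four steps:

1. Write the solution set as the intersection of an affine space with an inverse image of the penalty's subdifferential.
2. Compute that inverse image, show that it is polyhedral, and prove a growth or subregularity estimate for the penalty around it.
3. Bound the distance to the intersection by the lemma of Hoffman (1952) or by linear regularity of polyhedra.
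4. Convert the distance estimate into a gradient inequality.

Appendix A takes none of these steps. It compares a sequence with its own limit, so it never needs a nearest minimizer or a system of linear inequalities. The polyhedral part of the penalty is handled by (2). The Euclidean part is handled by the identity $\langle\mathbf u,\mathbf u-\mathbf u'\rangle=\frac12\|\mathbf u-\mathbf u'\|^2$ for unit vectors.

Several ingredients are borrowed. Tseng (2010) also argues by contradiction along a subsequence on which each group has a fixed type. The midpoint estimate for the loss is standard (see Zhou and So, 2017, Proposition 1). Appendix B uses the sufficient decrease and subgradient estimates of Attouch et al. (2013) and Bolte et al. (2014), with the backtracking bound of Beck and Teboulle (2009). Obtaining a linear rate from a gradient inequality goes back to Polyak (1963); see also Karimi et al. (2016). The part we have not seen elsewhere is the proof of Lemma 1 through the subspace $W$ of Appendix A.

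## 4. CONCLUSION

Linear convergence of MStweedie-GPG follows from a projection argument and a standard estimate for one cycle. No rank, uniqueness or strict complementarity condition is needed. The Tweedie loss enters only through (P1) and (P3), so the proof also covers logistic and Poisson regression with these penalties whenever the sublevel set is compact. As in the original theorem, the constant $c$ is not explicit. Arguments based on Hoffman constants remain useful when a numerical rate is wanted.

## APPENDICES

### Appendix A. The Gradient Inequality

*Proof of Lemma 1.* Suppose that no $\kappa$ works. Then there are $\mathbf z^m\in\mathcal L_0$ and $\mathbf s^m\in\partial f(\mathbf z^m)$ with

$$\varepsilon_m:=\sqrt{f(\mathbf z^m)-f^*}>0,\qquad \mathbf s^m=o(\varepsilon_m)\quad\text{as }m\to\infty.$$

By (P2) and (P3), we may pass to a subsequence on which $\mathbf z^m\to\mathbf z$ and, for each $j$:

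- the set $\partial\psi_j(\mathbf z_j^m)=F_j$ does not depend on $m$;
- either $\mathbf z_j^m=\mathbf 0$ for all $m$, or $\mathbf z_j^m\ne\mathbf 0$ for all $m$ and $\mathbf z_j^m/\|\mathbf z_j^m\|$ converges.

The $\varepsilon_m$ are bounded, so $\mathbf s^m\to\mathbf 0$. Taking limits in $f(\mathbf b)\ge f(\mathbf z^m)+\langle\mathbf s^m,\mathbf b-\mathbf z^m\rangle$ shows that $\mathbf z$ is a minimizer, and hence $\varepsilon_m\to0$. Put $\mathbf d^m=\mathbf z^m-\mathbf z$ and define the linear subspace

$$W=\{\mathbf a:\ \langle\mathbf a,\mathbf d^m\rangle=O(\varepsilon_m)\}.$$

Let $\Pi$ be the orthogonal projection onto $W$. Expanding in an orthonormal basis of $W$ gives $\Pi\mathbf d^m=O(\varepsilon_m)$. We claim that

$$\operatorname{dist}(\mathbf s^m,W)=O(\varepsilon_m^2).\tag{5}$$

Given (5), the subgradient inequality yields the contradiction

$$\begin{aligned}
\varepsilon_m^2\le\langle\mathbf s^m,\mathbf d^m\rangle
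&=\langle\mathbf s^m,\Pi\mathbf d^m\rangle+\langle\mathbf s^m-\Pi\mathbf s^m,\mathbf d^m\rangle\\
&=o(\varepsilon_m)\,O(\varepsilon_m)+O(\varepsilon_m^2)\,o(1)=o(\varepsilon_m^2).
\end{aligned}$$

To prove (5), we split $\mathbf s^m$ into a loss part and a penalty part.

*The loss part.* By (P1), $g$ is $\sigma$-strongly convex on $\mathbf A\mathcal L_0$ for some $\sigma>0$. Since the penalty is convex,

$$f^*\le f\Big(\frac{\mathbf z^m+\mathbf z}2\Big)\le f^*+\frac{\varepsilon_m^2}2-\frac\sigma8\|\mathbf A\mathbf d^m\|^2.$$

Thus $\mathbf A\mathbf d^m=O(\varepsilon_m)$, so $W$ contains the range of $\mathbf A^\top$. Consequently the vector

$$\nabla\ell(\mathbf z^m)-\nabla\ell(\mathbf z)=\mathbf A^\top\big[\nabla g(\mathbf A\mathbf z^m)-\nabla g(\mathbf A\mathbf z)\big]$$

lies in $W$. It is also $O(\varepsilon_m)$, because $\nabla g$ is Lipschitz on $\mathbf A\mathcal L_0$.

*The penalty part.* The remainder $\boldsymbol\zeta^m=\mathbf s^m-[\nabla\ell(\mathbf z^m)-\nabla\ell(\mathbf z)]$ is therefore $O(\varepsilon_m)$. The product of the subspaces

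$$W_j=\{\mathbf a\in\mathbb R^K:\ \langle\mathbf a,\mathbf d_j^m\rangle=O(\varepsilon_m)\}$$

is contained in $W$. It thus suffices to show that $\operatorname{dist}(\boldsymbol\zeta_j^m,W_j)=O(\varepsilon_m^2)$ for each $j$.

If $\mathbf z_j^m=\mathbf 0$ for all $m$, then $W_j=\mathbb R^K$ and there is nothing to prove. Otherwise, let $\mathbf u^m=\mathbf z_j^m/\|\mathbf z_j^m\|$ and $\mathbf u=\lim\mathbf u^m$. The sum rule gives

$$\boldsymbol\zeta_j^m=\nabla_j\ell(\mathbf z)+\boldsymbol\pi^m+\omega_j\mathbf u^m\qquad\text{with }\boldsymbol\pi^m\in F_j.$$

Since $\boldsymbol\zeta_j^m\to\mathbf 0$, the vectors $\boldsymbol\pi^m$ converge to some $\boldsymbol\pi\in F_j$. Subtracting the limiting identity, we obtain

$$\boldsymbol\zeta_j^m=(\boldsymbol\pi^m-\boldsymbol\pi)+\omega_j(\mathbf u^m-\mathbf u).\tag{6}$$

Both $\boldsymbol\pi^m$ and $\boldsymbol\pi$ belong to $F_j=\partial\psi_j(\mathbf z_j^l)$ for *every* index $l$. By (2), their difference is orthogonal to every $\mathbf z_j^l$, and hence to every $\mathbf d_j^l$, to every $\mathbf u^l$ and to $\mathbf u$. So the first summand in (6) lies in $W_j$ and is orthogonal to the second. If $\omega_j=0$, we are done.

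If $\omega_j>0$, this orthogonality gives $\|\mathbf u^m-\mathbf u\|\le\|\boldsymbol\zeta_j^m\|/\omega_j=O(\varepsilon_m)$. We have $\mathbf z_j=\|\mathbf z_j\|\mathbf u$, also when $\mathbf z_j=\mathbf 0$. Hence every $\mathbf a\perp\mathbf u$ satisfies

$$\langle\mathbf a,\mathbf d_j^m\rangle=\|\mathbf z_j^m\|\,\langle\mathbf a,\mathbf u^m-\mathbf u\rangle=O(\varepsilon_m).$$

Thus $W_j$ contains $\mathbf u^\perp$, and only the component of the second summand along $\mathbf u$ remains:

$$\operatorname{dist}(\boldsymbol\zeta_j^m,W_j)\le\omega_j\,|\langle\mathbf u,\mathbf u^m-\mathbf u\rangle|=\frac{\omega_j}2\|\mathbf u^m-\mathbf u\|^2=O(\varepsilon_m^2).$$

This proves (5). □

### Appendix B. Convergence of Algorithm 1

**Lemma 2.** *Every line search terminates, and all iterates lie in $\mathcal L_0$. There is a constant $C>0$ such that, for every $r\ge0$,*

$$\|\mathbf b^{r+1}-\mathbf b^r\|^2\le2t_{\max}\big[f(\mathbf b^r)-f(\mathbf b^{r+1})\big],\tag{7}$$

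*and some $\mathbf s\in\partial f(\mathbf b^{r+1})$ satisfies*

$$\|\mathbf s\|\le C\|\mathbf b^{r+1}-\mathbf b^r\|.\tag{8}$$

*Proof of Lemma 2.* Let $H$ be a common Lipschitz constant of the $h_j$, and set $R=t_{\max}(H+\max_{\mathcal L_0}\|\nabla\ell\|)$. Let $M>0$ be a Lipschitz constant of $\nabla\ell$ on the compact convex set of points within distance $R$ of $\mathcal L_0$.

Consider a trial step in group $j$ from $\mathbf b\in\mathcal L_0$, with $t\le t_{\max}$, and write $\mathbf e=\mathbf b^+-\mathbf b$. The optimality condition for (3) is

$$\boldsymbol\xi_j:=-\nabla_j\ell(\mathbf b)-\mathbf e_j/t\in\partial h_j(\mathbf b_j^+).\tag{9}$$

Since $\|\boldsymbol\xi_j\|\le H$, we have $\|\mathbf e\|\le R$. Hence $\nabla\ell$ is $M$-Lipschitz on the segment from $\mathbf b$ to $\mathbf b^+$, and (4) holds whenever $t\le1/M$. The search therefore stops at some $t\ge t_{\min}:=\min(t_{\max},\delta/M)$.

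The inclusion (9) also gives

$$h_j(\mathbf b_j^+)-h_j(\mathbf b_j)\le\langle\boldsymbol\xi_j,\mathbf e_j\rangle=-\langle\nabla\ell(\mathbf b),\mathbf e\rangle-\|\mathbf e\|^2/t.$$

Adding (4), we find that the accepted point satisfies $f(\mathbf b^+)\le f(\mathbf b)-\|\mathbf e\|^2/(2t_{\max})$. By induction, all accepted points lie in $\mathcal L_0$. Summing over one cycle gives (7).

Now let $\boldsymbol\xi_j$ be the vector (9) for the accepted update of group $j$ between $\mathbf b^r$ and $\mathbf b^{r+1}$. Group $j$ does not change again in that cycle. Hence $\mathbf s_j=\nabla_j\ell(\mathbf b^{r+1})+\boldsymbol\xi_j$ defines a vector $\mathbf s\in\partial f(\mathbf b^{r+1})$. If $\mathbf b$ is the point just before that update, then

$$\|\mathbf s_j\|\le M\|\mathbf b^{r+1}-\mathbf b\|+\frac{\|\mathbf b_j^{r+1}-\mathbf b_j^r\|}{t_{\min}}\le\Big(M+\frac1{t_{\min}}\Big)\|\mathbf b^{r+1}-\mathbf b^r\|.$$

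This gives (8) with $C=\sqrt{p+1}\,(M+1/t_{\min})$. □

*Proof of Theorem 1.* Let $\Delta_r=f(\mathbf b^r)-f^*$ and $\gamma=2t_{\max}\kappa C^2$. By Lemma 1, (8) and (7),

$$\Delta_{r+1}\le\kappa C^2\|\mathbf b^{r+1}-\mathbf b^r\|^2\le\gamma(\Delta_r-\Delta_{r+1}).$$

Thus $\Delta_{r+1}\le c\,\Delta_r$ with $c=\gamma/(1+\gamma)\in(0,1)$. By (7), $\|\mathbf b^{r+1}-\mathbf b^r\|\le\sqrt{2t_{\max}\Delta_0}\;c^{r/2}$. Summing this geometric bound shows that $\mathbf b^r$ converges at the rate $O(c^{r/2})$. The limit is a minimizer because $\Delta_r\to0$. □

### Appendix C. Zero Penalty Weights

Theorem 1 remains true when some $v_j$ are zero, provided the minimum in (1) is attained. Only (P3) needs attention. Consider the subspace

$$N=\{\mathbf d:\ \mathbf A\mathbf d=\mathbf 0,\ h_j(\mathbf d_j)=0\text{ for all }j\}.$$

Translation by an element of $N$ preserves $\ell$ and every penalty term, so $\mathcal L_0=(\mathcal L_0\cap N^\perp)+N$.

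The closed convex set $\mathcal L_0\cap N^\perp$ contains a minimizer $\mathbf b^*$. If it were unbounded, it would contain a ray $\{\mathbf b^*+\tau\mathbf d:\tau\ge0\}$ with $\mathbf 0\ne\mathbf d\in N^\perp$. On this ray $f$ is convex, bounded above and minimal at $\tau=0$, so it is constant. Strict convexity of $g$ then forces $\mathbf A\mathbf d=\mathbf 0$, and boundedness of the penalty forces $h_j(\mathbf d_j)=0$ for all $j$. Thus $\mathbf d\in N$, a contradiction.

It follows that $\mathcal L_0\cap N^\perp$ and $\mathbf A\mathcal L_0$ are compact. In Appendix A, replace each $\mathbf z^m$ by its projection onto $N^\perp$, which changes neither $f(\mathbf z^m)$ nor $\partial f(\mathbf z^m)$. In Appendix B, the constants $R$ and $M$ remain finite because $\nabla\ell$ and $\nabla^2\ell$ are invariant under translation by $N$. The rest of both proofs is unchanged.
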